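\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Stable Real-Time Distributed Nonlinear MPC: A Size-Independent ADMM Iteration Budget under Uniform Constraint Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed model predictive controller must stop its optimizer after a limited number of iterations, while the agents still disagree. For nonlinear plants, existing stability guarantees for controllers based on the alternating direction method of multipliers (ADMM) are local or presuppose fast convergence to the optimum. We prove a guarantee that has neither restriction and does not deteriorate with the size of the plant. We assume smooth data, positive definite costs, a uniform linear independence constraint qualification with condition number $\kappa$, a separable terminal cost with a distributed terminal feedback, and a nearly feasible initial plan of bounded local cost. Then ADMM with a fixed large penalty and a shifted warm start gives exponential input-to-state stability, and the effect of small disturbances decays exponentially along the network. It suffices to perform $O(\kappa^2\log(m\Lambda))$ iterations per sampling instant, where $m$ bounds the neighborhood sizes and $\Lambda$ the Jacobians. Any larger number is allowed up to a limit proportional to the penalty. The constants depend on the number of subsystems and on the horizon only through the assumed bounds. No second-order condition, uniqueness of solutions or fast sampling is required. When the only inequalities are input bounds, the constraint qualification is automatic, and for a given plant the result is semiglobal. An example shows that the iteration threshold is of the right order.
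\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) of a large plant calls for solving, at every sampling instant, an optimal control problem that involves all subsystems \cite{rawlings}. The alternating direction method of multipliers (ADMM) \cite{boyd} lets a set of agents share this task while each keeps its model to itself. With nonlinear dynamics, however, the agents have nonconvex feasible sets. Tang and Daoutidis \cite{tang}, building on Sun and Sun \cite{sun}, addressed this difficulty in the ELLADA algorithm, which surrounds ADMM with an outer layer of increasing penalties and speeds it up by inexact solves and Anderson acceleration. Fixed penalties have also been analyzed, locally in \cite{harwood} and more recently in \cite{fixed}. These works study one optimization problem that is solved to a tolerance. A plantwide controller raises two further questions.

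\emph{Stability under early termination} is the first. An unfinished ADMM run does not produce a trajectory of the plant, because the agents hold different predictions of the same variables. The classical principle that feasibility implies stability \cite{scokaert} therefore does not apply. Summers and Lygeros \cite{summers} pointed out this problem, and it has been studied for linear plants, e.g., in \cite{darup}. For nonlinear plants, the cooperative scheme of \cite{stewart} keeps its iterates feasible but gives every agent the plantwide model. The analysis of \cite{bestler} assumes that ADMM converges linearly to the optimum, and \cite{hours} bounds the error in tracking a regular solution branch. The closest result is that of Stomberg \emph{et al.} \cite{stomberg}. They run a fixed number of ADMM iterations inside sequential quadratic programming and prove local exponential stability. They assume strict complementarity, a second-order condition, linearly independent constraints, a Lipschitz solution map and sufficiently fast sampling. A nonconvex MPC problem may have several local minima and a discontinuous optimal feedback, and then these assumptions fail.

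\emph{Scalability} is the second. Distribution is useful only if the number of iterations, the penalty and the tolerable disturbance at each subsystem stay fixed as the plant grows. Iteration counts that do not grow with the plant have been observed numerically \cite{large}. An argument based on the total cost does not explain them, since that cost grows with the number of subsystems and gives no uniform bound at any one of them.

This paper answers both questions for plants whose constraints are uniformly linearly independent, given distributed terminal ingredients and a nearly feasible initial plan of bounded local cost. The controller is single-layer ADMM with a fixed large penalty. The proof never compares the iterates with an optimal solution. It rests on two facts. (i) ADMM contracts its own residual, down to a floor inversely proportional to the penalty, even while the plan is far from optimal. (ii) If the cost is given exponential weights of slope $\eta$ in space and time, one shift of the horizon lowers it at order $\eta$, whereas the iterations can raise it only at order $\eta^2$. Together these give a Lyapunov function centered at each subsystem (Theorem~\ref{thm}). \emph{We know of no earlier closed-loop guarantee for ADMM-based nonlinear MPC with a fixed iteration budget that is nonlocal, or that is uniform in the plant size.} Compared with \cite{stomberg}, we need linear independence on a region and not only at the optimum, and we do not claim to track a global optimum.

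Several ingredients are borrowed. The residual identities are those of the partial inverse form of ADMM \cite{spingarn,heyuan}. Controlling dual increments by second differences, and adding a squared residual to the Lagrangian, follows Hong \cite{hong}. Spatial weights go back to \cite{combes} and are related to decay of sensitivity \cite{shin}, and temporal weights go back to \cite{moore}. A Lyapunov function that sums a cost term and an optimizer error is used in \cite{zanelli}.

Section~\ref{sec:admm} formulates the control problem and recalls ADMM. Section~\ref{sec:alg} presents the controller and the stability theorem. Section~\ref{sec:net} verifies the constraint qualification for classes of plants and derives uniform and semiglobal statements. Section~\ref{sec:ex} shows that the iteration threshold is needed, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Distributed Nonlinear MPC and ADMM}\label{sec:admm}
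\subsection{Optimal control problem}
The subsystems $i=1,\dots,N$ are the nodes of a connected undirected graph with distance $d(i,j)$. The set $\N_i$ consists of $i$ and its neighbors, and $|\N_i|\le m$. Subsystem $i$ has state $x_i$ and input $u_i$, and we write $z_i=(x_i,u_i)$. The plant and its path constraints are
\begin{equation}
x_i(t+1)=f_i(z_{\N_i}(t))+w_i(t),\qquad p_i(z_{\N_i}(t))\le0,
\end{equation}
where $w_i$ is an unknown disturbance. The controller uses the model with $w=0$, a horizon $T\ge1$, stage costs $\ell_i(z_i)$ and terminal costs $\ell_i^\ff(x_i)$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm.

\subsection{Formulation with local copies}
As in \cite{tang}, agent $i$ holds copies of the variables that enter its model. Its vector $\xi_i$ has the blocks
\[
\xi_{i,\tau}=(z_j^i(\tau))_{j\in\N_i}\quad(0\le\tau<T),\qquad \xi_{i,T}=x_i^i(T).
\]
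We call $z_i^i(\tau)$ and $x_i^i(T)$ the \emph{own} copies. The local cost and constraint functions are
\begin{align*}
J_i(\xi_i)&=\textstyle\sum_{\tau<T}\ell_i(z_i^i(\tau))+\ell_i^\ff(x_i^i(T)),\\
c_{i,\tau}(\xi_i)&=\big(f_i(\xi_{i,\tau})-x_i^i(\tau+1),\ p_i(\xi_{i,\tau})\big),\quad \tau<T.
\end{align*}
Let $\Xi_i$ be the set on which the first part of each $c_{i,\tau}$ vanishes and the second is nonpositive. Put $\Xi=\prod_i\Xi_i$ and $J=\sum_iJ_i$, and let $D(\xi)$ be the Jacobian of all the $c_{i,\tau}$.

Let $S(x)$ be the affine space on which all copies of each variable agree and all copies of the initial state of subsystem $j$ equal $x_j$. The problem at state $x$ is
\begin{equation}\label{ocp}
\min\ J(\xi)\quad\text{s.t.}\quad \xi\in\Xi\cap S(x).
\end{equation}
Its feasible points are called \emph{feasible plans}. The orthogonal projection $P_x$ onto $S(x)$ averages the copies of each variable, except that it sets the copies of initial states to their measured values. We write $\Pi=P_0$ and $Q=I-\Pi$.

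\subsection{ADMM}
A \emph{pair} $(\xi,\mu)$ consists of $\xi\in\Xi$ and multipliers $\mu_{i,\tau}$ for the $c_{i,\tau}$, whose inequality components are nonnegative and vanish on inactive constraints. Given a penalty $\rho>0$ and a state $x$, set
\begin{equation}\label{res}
\begin{gathered}
g=\nabla J(\xi)+D(\xi)^\top\mu,\qquad y=-Qg,\\
a=\Pi g/\rho,\qquad b=\xi-P_x\xi,\qquad r=a+b.
\end{gathered}
\end{equation}
The vectors $a$ and $b$ are orthogonal. The \emph{residual} $r$ vanishes exactly at the Karush--Kuhn--Tucker (KKT) points of \eqref{ocp}.

In one \emph{step}, the agents compute $\bar\xi=P_x\xi$ and $y$ by averaging with their neighbors. Agent $i$ then returns any KKT pair $(\xi_i^+,\mu_i^+)$ of
\begin{equation}\label{sub}
\min_{\xi_i'\in\Xi_i}\ J_i(\xi_i')+y_i^\top\xi_i'+\frac\rho2|\xi_i'-\bar\xi_i|^2
\end{equation}
whose objective value is at most the value at $\xi_i$. Global minimization is not required. Stationarity in \eqref{sub} reads
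\begin{equation}\label{stat}
g^++y+\rho(\xi^+-\bar\xi)=0,
\end{equation}
and hence $y^+=y+\rho(\xi^+-\bar\xi^+)$. So a step is an iteration of ordinary consensus ADMM with the penalty applied to all local variables.

\section{Proposed Controller}\label{sec:alg}
\subsection{Algorithm and assumptions}
Starting from a pair, the controller repeats the following at $t=0,1,2,\dots$
\begin{enumerate}
\item \emph{Iterate.} Measure $x(t)$ and perform $K_t$ steps with $x=x(t)$. Denote the pairs by $(\xi^{t,k},\mu^{t,k})$, $0\le k\le K_t$, and their residuals by $r^{t,k}$.
\item \emph{Act.} Apply $u_i(t)=u_i^i(0)$ from the last iterate.
\item \emph{Shift.} Let $x_j^\ff=x_j^j(T)$ and $z_j^\ff=(x_j^\ff,u_j^\ff(x^\ff_{\N_j}))$, where $u_j^\ff$ is the terminal feedback of Assumption~\ref{a3}. Form the next initial pair $(\xi',\mu')$ by
\begin{gather*}
\xi'_{i,\tau}=\xi_{i,\tau+1},\quad \mu'_{i,\tau}=\mu_{i,\tau+1}\quad(\tau\le T-2),\\
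\xi'_{i,T-1}=z^\ff_{\N_i},\quad \mu'_{i,T-1}=0,\quad \xi'_{i,T}=f_i(z^\ff_{\N_i}).
\end{gather*}
\end{enumerate}
Only neighbors communicate, and no model, Hessian or Jacobian is exchanged.

\begin{assumption}\label{a1}
The functions $f_i,p_i,\ell_i,\ell_i^\ff$ are continuously differentiable. The costs vanish at $0$ and satisfy $\ell_i(z_i)\ge\alpha|z_i|^2$ and $\ell_i^\ff(x_i)\ge\alpha|x_i|^2$ with $\alpha>0$. On the set where $|z_j|\le R$ for all $j$, the Jacobian of $(f_i,p_i)$ has norm at most $\Lambda-1$, and this Jacobian, $\nabla\ell_i$ and $\nabla\ell_i^\ff$ are $L$-Lipschitz.
\end{assumption}

For $\delta>0$, let $\Reg$ be the set of $\xi\in\Xi$ in which every copy has norm at most $R$ and any two copies of the same $z_j(\tau)$ differ by at most $\delta$.

\begin{assumption}\label{a2}
There are $\delta,\sigma>0$ such that, for all $\xi\in\Reg$,
\[
|\Pi D(\xi)^\top\mu|\ge\sigma|\mu|
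\]
for every $\mu$, of any sign, that vanishes on the inequality constraints whose value is below $-\delta$.
\end{assumption}

We put $\kappa=\Lambda/\sigma\ge1$. For a given plant, compactness shows that Assumption~\ref{a2} holds for some $\delta,\sigma$ if the linear independence constraint qualification holds at all feasible plans whose copies are bounded by $R$. A pure state constraint should be imposed on the successor state $f_i$, since the initial state is fixed.

A \emph{profile of slope $\eta$} is a positive vector $\omega\in\mathbb R^N$ with $\omega_i\le e^\eta\omega_j$ whenever $j\in\N_i$. Examples are the constant profile $\mathbf 1$ and the profiles $\omega^l$ given by $\omega^l_i=e^{-\eta d(i,l)}$.

\begin{assumption}\label{a3}
There are $v,\eta_\ff>0$ and feedbacks $u_j^\ff$ with the following property. If $\ell_j^\ff(x_j)\le v$ and $z_j=(x_j,u_j^\ff(x_{\N_j}))$ for all $j$, then $p_i(z_{\N_i})\le0$ for all $i$, and
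\begin{equation}\label{term}
\sum_i\omega_i^2\big[\ell_i^\ff(f_i(z_{\N_i}))+\ell_i(z_i)\big]\le e^{-2\eta_\ff}\sum_i\omega_i^2\ell_i^\ff(x_i)
\end{equation}
for every profile of slope $\eta_\ff$.
\end{assumption}

For a given plant this is the usual terminal condition with a strict margin. Indeed, if \eqref{term} holds for $\omega=\mathbf 1$ with some factor below $1$, then it holds as stated for small $\eta_\ff$. For a family of plants it is enough that the $i$-th bracket be at most $\sum_{j\in\N_i}\varsigma_{ij}\ell_j^\ff(x_j)$, where $\varsigma_{ij}\ge0$ and $\sum_i\varsigma_{ij}\le e^{-4\eta_\ff}$.

From now on, $C$ denotes positive constants that depend only on $\alpha,L,\Lambda,\sigma,\delta,R$ and $m$.

\subsection{Iterations within one sampling instant}
Fix $\eta\ge0$ and a profile $\omega$ of slope $\eta$. Give the weight
\[
\omega_{j,\tau}=\omega_je^{\eta\tau}
\]
to every copy of a variable of subsystem $j$ at stage $\tau$, and to $\mu_{j,\tau}$. Let $W$ denote multiplication by the weights, and put $\ip{h}{h'}_\omega=(Wh)^\top Wh'$ and $\|h\|_\omega=|Wh|$. Plant vectors $z(t)$ and $w(t)$ get the weights $\omega_j$. Let $J_\omega$ be the cost $J$ with the term of subsystem $j$ and stage $\tau$ multiplied by $\omega_{j,\tau}^2$, and define
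\[
\Psi_\omega=J_\omega(\xi)+\ip{y}{b}_\omega+42\kappa^2\rho\|r\|_\omega^2 .
\]
The weights serve only in the analysis. The choice $\eta=0$, $\omega=\mathbf 1$ gives the unweighted quantities.

\begin{definition}
A step is \emph{$\varepsilon$-regular} if $\xi,\xi^+\in\Reg$ and, for all $i$ and $\tau<T$,
\[
\Lambda|\xi^+_{i,\tau}-\xi_{i,\tau}|\le\delta,\qquad L(1+|\mu_{i,\tau}|+|\mu^+_{i,\tau}|)\le\varepsilon\rho .
\]
\end{definition}

\begin{lemma}[Contraction and descent]\label{l1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and let $\theta=1-1/(80\kappa^2)$. There are $\eta_0,\varepsilon>0$, depending only on $\Lambda$ and $\sigma$, such that for $0\le\eta\le\eta_0$ and any profile of slope $\eta$, every $\varepsilon$-regular step satisfies
\begin{align}
\|\xi^+-\xi\|_\omega&\le2\|r\|_\omega,\label{move}\\
\|r^+\|_\omega&\le\theta\|r\|_\omega+\frac C\rho\sqrt{J_\omega(\xi^+)},\label{contr}\\
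\Psi_\omega^+&\le\Psi_\omega-\frac\rho4\|r\|_\omega^2+\frac{C\eta^2}\rho J_\omega(\xi^+).\label{desc}
\end{align}
Moreover, every pair with $\xi\in\Reg$ satisfies
\begin{equation}\label{comp}
\Big(1-\frac C\rho\Big)J_\omega\le\Psi_\omega\le\Big(1+\frac C\rho\Big)J_\omega+45\kappa^2\rho\|r\|_\omega^2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{appA}. We fix this $\varepsilon$, call such steps \emph{regular}, and assume $\eta\le\eta_0$ below.

After a disturbance, the term $\rho\|r\|^2_\omega$ in $\Psi_\omega$ is large. The next lemma, proved in Appendix~\ref{appB}, shows that the actual effect on the cost does not grow with $\rho$.

\begin{lemma}[A run of regular steps]\label{l2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. There is $M>0$, with the same dependence as $C$, such that for $\rho\ge C$ and any run of $K$ regular steps, the numbers $\varphi_k=\sqrt{J_\omega(\xi^k)}$, $0\le k\le K$, satisfy
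\begin{align}
\varphi_k&\le e^{C(1+\eta^2K)/\rho}\Big(\varphi_0+\frac M2\|r^0\|_\omega\Big),\label{run1}\\
\|r^k\|_\omega&\le\theta^k\|r^0\|_\omega+\frac C\rho\max_{j\le k}\varphi_j.\label{run2}
\end{align}
\end{lemma}

Regularity follows from bounds on the localized quantities alone, as shown in Appendix~\ref{appC}.

\begin{lemma}[Regularity]\label{l3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. There is $\bar r>0$, with the same dependence as $C$, such that the following holds for $\rho\ge C$. If a pair satisfies
\begin{equation}\label{loc}
J_{\omega^l}(\xi)\le\alpha R^2/2,\qquad \|r\|_{\omega^l}\le2\bar r\qquad\text{for all }l,
\end{equation}
then a step from it exists, and every such step is regular.
\end{lemma}

\subsection{Shift of the horizon}
The shift lowers the weighted cost. It may amplify the residual, because the plant does not follow an inconsistent plan. Appendix~\ref{appD} gives the proof.

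\begin{lemma}[Shift]\label{l4}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\eta\le\eta_\ff$. Let $(\xi,\mu)$ be the last pair at time $t$, with $\ell_i^\ff(x_i^i(T))\le v$ for all $i$. Then $(\xi',\mu')$ is a pair, and
\begin{equation}\label{shJ}
J_\omega(\xi')\le e^{-2\eta}\Big(J_\omega(\xi)-\sum_i\omega_i^2\ell_i(z_i^i(0))\Big).
\end{equation}
If \eqref{loc} also holds, then the residual $r'$ at the state $x(t+1)$ satisfies
\begin{equation}\label{shr}
\|r'\|_\omega\le2m\Lambda\|r\|_\omega+\frac C\rho\sqrt{J_\omega(\xi)}+\sqrt m\,\|w(t)\|_\omega .
\end{equation}
\end{lemma}

\subsection{Closed-loop stability}
The Lyapunov function of the plant and the controller together is
\[
V_\omega(t)=\sqrt{J_\omega(\xi^{t,0})}+M\|r^{t,0}\|_\omega .
\]
Combining the four lemmas gives the main result, proved in Appendix~\ref{appE}.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let
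\[
K_0=\lceil80\kappa^2\ln(8m\Lambda)\rceil .
\]
There are $\eta_0>0$, depending only on $\Lambda,\sigma,\eta_\ff$, and $C,M,\bar r>0$, depending only on $\alpha,L,\Lambda,\sigma,\delta,R,m$, with the following property. Choose
\begin{gather*}
0<\eta\le\eta_0,\qquad 0<\bar J\le\min\{\alpha R^2/4,\ e^{\eta(2T-1)}v\},\\
\rho\ge C/\eta,\qquad K_0\le K_t\le\rho/(C\eta).
\end{gather*}
Assume that for every subsystem $l$
\begin{gather}
V_{\omega^l}(0)\le\sqrt{\bar J},\qquad \|r^{0,0}\|_{\omega^l}\le\bar r,\label{init}\\
\bar w_l:=\sup_t\|w(t)\|_{\omega^l}\le\eta\sqrt{\bar J}/C .\label{dist}
\end{gather}
Then the controller is well defined for all $t$, and the following hold for any choice of the solutions of \eqref{sub} allowed in a step.
\begin{enumerate}
\item \emph{Stability.} For every profile $\omega$ of slope $\eta$,
\begin{equation}\label{iss}
\begin{gathered}
V_\omega(t+1)\le e^{-\eta/2}V_\omega(t)+C\|w(t)\|_\omega,\\
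\|z(t)\|_\omega\le CV_\omega(t).
\end{gathered}
\end{equation}
\item \emph{Constraints.} Every component of $p_l(z_{\N_l}(t))$ is at most
\[
C\big(4^{-t}\|r^{0,0}\|_{\omega^l}+\sqrt{\bar J}/\rho+\bar w_l\big).
\]
Components that depend only on $u_l$ are nonpositive.
\item \emph{Performance.} Condition \eqref{init} holds if $\mu^{0,0}=0$ and $\xi^{0,0}$ is a feasible plan with $J_{\omega^l}(\xi^{0,0})\le e^{-\eta}\bar J$ for all $l$. If in addition $w=0$, then
\begin{multline}\label{perf}
\sum_{t,i}\ell_i(z_i(t))+\frac1{4\rho}\sum_t\sum_{k<K_t}|\rho r^{t,k}|^2\\
\le J(\xi^{0,0})+\frac C{\eta\rho}J_{\mathbf 1}(\xi^{0,0}),
\end{multline}
where $J_{\mathbf 1}$ carries only the temporal weights $e^{2\eta\tau}$.
\end{enumerate}
\end{theorem}

The vector $\rho r$ consists of the stationarity error $\Pi g$ and of $\rho$ times the consistency error. Inequality \eqref{perf} thus says that, up to its last term, the closed loop improves on the initial plan by the accumulated squared KKT errors. The theorem also covers runs long enough to optimize. If $K_t\ge\rho/(2C\eta)$ for all $t$, then \eqref{perf} gives
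\[
\sum_t\min_{k<K_t}|\rho r^{t,k}|^2\le C\eta J_{\mathbf 1}(\xi^{0,0}),
\]
and $\eta$ may be chosen arbitrarily small, at the price of a larger penalty and a slower guaranteed decay.

\section{Implementation on Large Networks}\label{sec:net}
\subsection{Verification of the constraint qualification}
For $\xi\in\Reg$, let $A_\tau$ and $B_\tau$ be the matrices whose $(i,j)$ blocks are $\partial f_i/\partial x_j$ and $\partial f_i/\partial u_j$ at $\xi_{i,\tau}$. Say that a sequence of matrices is \emph{$H$-summable} if every product of $k$ consecutive members, with later stages on the left, has norm at most $H_k$, where $H_0=1$ and $\sum_{k<T}H_k\le H$. The next result is proved in Appendix~\ref{appF}.

\begin{proposition}\label{p1}
Under Assumption \ref{a1}, Assumption \ref{a2} holds in each of the following cases.
\begin{enumerate}
\item The only inequalities are upper and lower bounds on the inputs, more than $2\delta$ apart, and $(A_\tau)$ is $H$-summable for all $\xi\in\Reg$. Then one can take $\sigma=1/(3m\Lambda H)$.
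\item There are no inequalities, and for all $\xi\in\Reg$ there are gains $F_\tau$ with $|F_\tau|\le H$ such that $(A_\tau+B_\tau F_\tau)$ is $H$-summable. Then one can take $\sigma=1/(2\sqrt mH^2)$.
\end{enumerate}
\end{proposition}

In the first case, $H=\sum_{k<T}(\sqrt m\Lambda)^k$ is always valid. So for input-constrained plants the iteration budget is independent of $N$, although it may grow exponentially with $T$. It is independent of $T$ as well if $|A_\tau|$ is bounded away from $1$ from below, i.e., $|A_\tau|\le A<1$, or if the second case holds with a fixed $H$.

\subsection{Uniform bounds at every subsystem}
Let $\Gamma=\max_l\sum_ie^{-2\eta d(i,l)}$. For fixed $\eta>0$, this number is bounded independently of $N$ on chains, on grids, and on any family of graphs whose balls grow uniformly subexponentially. Let $J_i^\eta$ be $J_i$ with stage $\tau$ weighted by $e^{2\eta\tau}$.

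\begin{corollary}[Scalable stability]\label{c1}
Let the assumptions and parameters be as in Theorem~\ref{thm}. Start from a feasible plan with zero multipliers, and suppose that for all $i$ and $t$
\[
J_i^\eta(\xi_i^{0,0})\le J_0\le e^{-\eta}\bar J/\Gamma,\quad |w_i(t)|\le\bar w\le\frac\eta C\sqrt{\bar J/\Gamma}.
\]
Then
\[
\max_l|z_l(t)|\le C\sqrt\Gamma\big(e^{-\eta t/2}\sqrt{J_0}+\bar w/\eta\big).
\]
\end{corollary}
\begin{proof}
We have $J_{\omega^l}(\xi^{0,0})\le\Gamma J_0$ and $\|w(t)\|_{\omega^l}\le\sqrt\Gamma\bar w$. Also $V_{\omega^l}(0)\le2\sqrt{\Gamma J_0}$ by \eqref{start} below. Iterate \eqref{iss} with $\omega=\omega^l$.
\end{proof}

This is scalable input-to-state stability in the spirit of \cite{besselink}: all subsystems may be disturbed at once, at an amplitude that does not shrink with $N$. By \eqref{iss}, the disturbance $w_i(s)$ contributes at most $Ce^{-\eta d(i,l)-\eta(t-s)/2}|w_i(s)|$ to the bound on $|z_l(t)|$ for $t>s$.

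\subsection{Semiglobal stabilization}
The admissible initial plans need not be close to the origin or to an optimum. The following argument uses terminal weighting as in \cite{limon}.

\begin{corollary}[Semiglobal stability]\label{c2}
Consider one plant with twice continuously differentiable data, whose only inequalities are input bounds with nonempty interior. Suppose that the costs vanish at $0$ and have the lower bounds of Assumption~\ref{a1}, and that Assumption~\ref{a3} holds. Let $\mathcal K$ be any compact set of feasible plans with $\sum_i\ell_i^\ff(x_i^i(T))<v$. After the terminal costs are multiplied by a sufficiently large $\beta$, there is a choice of $\eta,\bar J,\rho$ for which Theorem~\ref{thm} applies to every initial plan in $\mathcal K$ with zero multipliers.
\end{corollary}
\begin{proof}
For $\beta\ge1$, Assumption~\ref{a3} holds for $\beta\ell^\ff_i$ with level $\beta v$. For large $\beta$, compactness gives $\max_{\mathcal K}J<\beta v=:\bar J$. Take $R=2\sqrt{\bar J/\alpha}$. Smoothness supplies $\Lambda$ and $L$, and Proposition~\ref{p1} supplies $\delta$ and $\sigma$. Choose $\eta\le\eta_0$ with $e^{2\eta T}\max_{\mathcal K}J\le e^{-\eta}\bar J$, and then choose $\rho$.
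\end{proof}

\section{Application to an Unstable Scalar Process}\label{sec:ex}
A lower threshold on $K_t$ cannot be avoided, even for a single linear subsystem. Let $\lambda>2$, $T=1$, and
\begin{gather*}
f(x,u)=\lambda x+u,\qquad \ell=x^2+u^2,\\
\ell^\ff=2(1+\lambda^2)x^2,\qquad u^\ff(x)=-\lambda x .
\end{gather*}
Assumptions \ref{a1}--\ref{a3} hold with $m=1$, $\Lambda=1+\sqrt{1+\lambda^2}$ and $\sigma=\sqrt2$. Hence $K_0=O(\lambda^2\ln\lambda)$.

\begin{proposition}\label{p2}
Let $\vartheta=\arctan(\sqrt2/\lambda)$. Suppose that $K_t=K$ for all $t$, where $K\le\lambda^2\ln(\lambda/2)$ and $|\cos K\vartheta|\ge1/2$. Then for all sufficiently large $\rho$, the system formed by the plant and the controller is exponentially unstable.
\end{proposition}

The proof is in Appendix~\ref{appG}. The condition on the cosine holds at least once among any $\lceil\pi/\vartheta\rceil+1=O(\lambda)$ consecutive integers. So there are destabilizing budgets as large as $\lambda^2\ln(\lambda/2)-O(\lambda)$. On this family, the threshold $K_0$ is optimal up to an absolute factor as $\lambda\to\infty$.

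\section{Conclusions and Discussions}\label{sec:con}
Under uniform constraint regularity, with distributed terminal ingredients and a suitable initial plan, ADMM can control a nonlinear network using a fixed number of iterations per sampling instant. The plan need not be near a solution, the agents need not reach agreement, and their subproblems need only be solved locally. On graphs of subexponential growth, the guarantee holds at every subsystem with constants independent of the size of the plant.

The result has limits. Its constants are conservative. It gives no comparison with the globally optimal cost. Constraints on states hold only up to the margin in Theorem~\ref{thm}, and in their presence Assumption~\ref{a2} is a real restriction. The iterations are synchronous and the local KKT conditions are solved exactly. We do not know whether the upper limit on $K_t$ is necessary, or whether an acceleration such as that of \cite{tang} can lower the factor $\kappa^2$ while preserving the spatial estimates.

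\appendices
\section{Proof of Lemma \ref{l1}}\label{appA}
We drop the subscript $\omega$ from norms and inner products and put $\gamma=1/\rho$. Constants in $O(\cdot)$ depend only on $\Lambda$ and $\sigma$. We take $\eta_0$ so small that $e^{2\eta_0}\le2$ and $\Lambda(e^{\eta_0}-1)\le\sigma/2$, and we decrease $\eta_0$ and $\varepsilon$ further as needed.

\emph{Effect of the weights.} All copies of a variable have the same weight. Hence $W$ commutes with $\Pi$, and $\Pi$ is an orthogonal projector for $\ip\cdot\cdot$.

The matrix $D$ is a block diagonal matrix with blocks of norm at most $\Lambda-1$, minus a coordinate selection. Its row block $(i,\tau)$ involves only coordinates whose weights are within a factor $e^{\eta}$ of $\omega_{i,\tau}$. Therefore
\[
|W^{\pm1}DW^{\mp1}-D|\le\Lambda(e^\eta-1),
\]
and for all $\mu$ and $h$,
\begin{equation}\label{adj}
\ip{D^\top\mu}{h}=\ip{\mu}{Dh}+O(\eta)\|\mu\|\|h\| .
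\end{equation}
Let $\mu$ be supported as in Assumption~\ref{a2}. Applying that assumption to $W\mu$ gives $\sigma\|\mu\|\le\|\Pi D^\top\mu\|+\frac\sigma2\|\mu\|$. Since also $\|D^\top\mu\|\le2\Lambda\|\mu\|$, we get
\begin{equation}\label{licq}
\|\mu\|\le\frac2\sigma\|\Pi D^\top\mu\|,\qquad \|D^\top\mu\|\le4\kappa\|\Pi D^\top\mu\| .
\end{equation}
For a pair with $\xi\in\Reg$, put $G=\|\nabla J(\xi)\|$. The cost gradients vanish at $0$, so
\begin{equation}\label{grad}
G\le L\sqrt{J_\omega(\xi)/\alpha}.
\end{equation}
Using $D^\top\mu=g-\nabla J$ in \eqref{licq} gives
\begin{equation}\label{mult}
\gamma\|\mu\|\le\frac2\sigma(\|a\|+\gamma G),\quad \gamma\|g\|\le4\kappa\|a\|+5\kappa\gamma G .
\end{equation}
Hence $|\ip yb|=|\ip gb|\le3\kappa^2\rho\|r\|^2+7\gamma G^2$, which proves \eqref{comp}.

\emph{Identities for a step.} Put $h=\xi^+-\xi$, $q=\gamma(g^+-g)$ and $\Delta r=r^+-r$. Equation \eqref{stat} says that $h+q=-r$. It follows that
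\begin{equation}\label{id}
a^+=-\Pi h,\qquad b^+=-Qq,\qquad \Delta r=Qh+\Pi q,
\end{equation}
and therefore
\begin{equation}\label{pyth}
\|r^+\|^2+\|\Delta r\|^2=\|h\|^2+\|q\|^2=\|r\|^2-2\ip hq .
\end{equation}

\emph{Near monotonicity.} Let $D^+=D(\xi^+)$ and $\Delta\mu=\mu^+-\mu$. Write $q=\gamma(D^+)^\top\Delta\mu+q'$, where
\[
q'=\gamma(\nabla J(\xi^+)-\nabla J(\xi))+\gamma(D^+-D)^\top\mu .
\]
Regularity gives $\|q'\|=O(\varepsilon)\|h\|$. It also ensures that an inequality active at $\xi$ has value at least $-\delta$ at $\xi^+$. So \eqref{licq} applies to $\Delta\mu$ at $\xi^+$ and yields
\begin{equation}\label{qb}
\begin{gathered}
\gamma\|\Delta\mu\|=O(\|q\|+\|h\|),\\
\|q\|\le4\kappa\|\Delta r\|+O(\varepsilon)\|h\| .
\end{gathered}
\end{equation}
In each block $(i,\tau)$, feasibility and complementarity give
\[
(\mu^+)^\top(c(\xi^+)-c(\xi))\ge0,\qquad \mu^\top(c(\xi^+)-c(\xi))\le0 .
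\]
In that block, $c(\xi^+)-c(\xi)$ differs from $D^+h$ by at most $\frac L2|h_{i,\tau}|^2$. Summing with the weights $\omega_{i,\tau}^2$, we obtain
\begin{equation}\label{mono}
\gamma\ip{\Delta\mu}{D^+h}\ge-\varepsilon\|h\|^2,\quad \gamma\ip{\mu^+}{D^+h}\ge-\varepsilon\|h\|^2 .
\end{equation}
By \eqref{adj}, \eqref{qb} and \eqref{mono},
\[
\ip hq\ge-O(\eta+\varepsilon)(\|h\|^2+\|q\|^2).
\]
Then \eqref{pyth} gives
\begin{equation}\label{near}
\|r^+\|^2+\|\Delta r\|^2\le(1+O(\eta+\varepsilon))\|r\|^2 .
\end{equation}
In particular, $h,q,r^+$ and $\Delta r$ have norm at most $2\|r\|$, which proves \eqref{move}. From \eqref{id} and \eqref{qb},
\begin{equation}\label{bb}
\|b^+\|^2\le16\kappa^2\|\Delta r\|^2+O(\varepsilon)\|r\|^2 .
\end{equation}

\emph{Contraction.} Let $G^+=\|\nabla J(\xi^+)\|$. We write $\mathcal E$ for any quantity of size
\[
O(\eta+\varepsilon)\|r\|^2+O(\eta)\gamma G^+\|r\| .
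\]
By \eqref{adj}, \eqref{mult} and the second inequality in \eqref{mono},
\[
\gamma\ip{\nabla J(\xi^+)}h\le\gamma\ip{g^+}h+\mathcal E .
\]
We split $h=\Pi h+Qh=-a^++(b^+-b)$ and obtain
\begin{equation}\label{key}
\gamma\ip{\nabla J(\xi^+)}h\le-\|a^+\|^2+\gamma\ip{g^+}{b^+-b}+\mathcal E .
\end{equation}
Since $\|b^+-b\|\le\|\Delta r\|$, \eqref{mult} now gives
\[
\|a^+\|^2\le4\kappa\|a^+\|\|\Delta r\|+O(\gamma G^+\|r\|)+\mathcal E .
\]
Young's inequality and \eqref{bb} lead to
\[
\|r^+\|^2\le32\kappa^2\|\Delta r\|^2+O(\gamma G^+\|r\|)+\mathcal E .
\]
Eliminating $\|\Delta r\|^2$ by \eqref{near}, we find
\[
\|r^+\|^2\le\Big(1-\frac1{33\kappa^2}+O(\eta+\varepsilon)\Big)\|r\|^2+O(\gamma G^+\|r\|).
\]
For small $\eta_0$ and $\varepsilon$, the coefficient of $\|r\|^2$ is at most $\theta^2$. Taking square roots and using \eqref{grad} proves \eqref{contr}.

\emph{Descent.} Each cost term depends on one own copy, which has a single weight. Hence
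\[
J_\omega(\xi^+)-J_\omega(\xi)\le\ip{\nabla J(\xi^+)}h+\tfrac L2\|h\|^2 .
\]
By \eqref{id},
\[
\gamma\ip{g^+}{b^+-b}=\gamma\ip{g^+}{b^+}-\gamma\ip gb+\ip{b^+}b .
\]
So \eqref{key} shows that $\mathcal L=J_\omega+\ip yb=J_\omega-\ip gb$ satisfies
\[
\gamma(\mathcal L^+-\mathcal L)\le-\|a^+\|^2+\ip{b^+}b+\mathcal E .
\]
We use the two bounds
\begin{align*}
\|a^+\|^2&\ge\tfrac12\|r\|^2-\|\Delta r\|^2-\|b^+\|^2,\\
\ip{b^+}b&\le\tfrac32\|b^+\|^2+\tfrac12\|\Delta r\|^2 .
\end{align*}
Together with \eqref{bb}, they give
\[
\gamma(\mathcal L^+-\mathcal L)\le-\tfrac12\|r\|^2+42\kappa^2\|\Delta r\|^2+\mathcal E .
\]
Adding $42\kappa^2$ times \eqref{near} yields
\[
\gamma(\Psi_\omega^+-\Psi_\omega)\le-\tfrac12\|r\|^2+\mathcal E\le-\tfrac14\|r\|^2+O(\eta^2\gamma^2(G^+)^2).
\]
With \eqref{grad}, this is \eqref{desc}.

\section{Proof of Lemma \ref{l2}}\label{appB}
Iterating \eqref{contr} gives \eqref{run2}.

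By \eqref{grad}, $\sqrt{J_\omega}$ is $L/(2\sqrt\alpha)$-Lipschitz in the weighted norm on the convex set where all copies have norm at most $R$. So \eqref{move} and \eqref{contr} give
\begin{align*}
\varphi_{k+1}&\le\varphi_k+C\|r^k\|_\omega,\\
\|r^{k+1}\|_\omega&\le(\theta+C/\rho)\|r^k\|_\omega+C\varphi_k/\rho .
\end{align*}
Hence there is a constant $C_1$ such that, for $\rho\ge C$,
\[
\|r^k\|_\omega>\frac{C_1\varphi_k}\rho\quad\Longrightarrow\quad\|r^{k+1}\|_\omega\le\frac{1+\theta}2\|r^k\|_\omega .
\]
Let $k_*$ be the first index with $\|r^k\|_\omega\le C_1\varphi_k/\rho$, and let $k_*=K$ if there is none. The residuals decay geometrically up to $k_*$. Therefore
\[
\varphi_k\le\varphi_0+\frac M2\|r^0\|_\omega\qquad(k\le k_*)
\]
for a suitable constant $M$.

If $k_*<K$, then \eqref{comp} gives $\Psi_\omega^{k_*}\le(1+C/\rho)\varphi_{k_*}^2$. It also gives $\varphi_k^2\le(1+C/\rho)\Psi_\omega^k$ for all $k$. Then \eqref{desc} implies $\Psi_\omega^{k+1}\le e^{C\eta^2/\rho}\Psi_\omega^k$. Chaining these inequalities from $k_*$ to $k$ proves \eqref{run1}.

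\section{Proof of Lemma \ref{l3}}\label{appC}
Under the profile $\omega^l$, the multipliers of agent $l$ and all copies of variables of subsystem $l$ have weight at least $1$. All coordinates held by agent $l$ have weight at least $1/2$.

By \eqref{loc}, $J_l(\xi_l)\le\alpha R^2/2$, so the own copies of agent $l$ have total norm at most $R/\sqrt2$. The difference of two copies of a variable is the difference of two entries of $b$, so its norm is at most $4\bar r$. For small $\bar r$ this gives $\xi\in\Reg$. Then \eqref{grad} and \eqref{mult} give
\[
|r_l|+|g_l|/\rho+|\mu_l|/\rho\le C(\bar r+1/\rho).
\]

Up to an additive constant, the objective of \eqref{sub} is $J_l(\xi_l')+\frac\rho2|\xi_l'-s_l|^2$ with $s=\xi-r+g/\rho$. Since $J_l\ge0$, any $\xi_l'\in\Xi_l$ whose value is at most the value at $\xi_l$ satisfies
\[
|\xi_l'-s_l|\le|\xi_l-s_l|+\sqrt{\alpha R^2/\rho}\le C(\bar r+\rho^{-1/2}).
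\]
A bound of the same form holds for $|\xi_l'-\xi_l|$. For small $\bar r$ and large $\rho$, any collection of such points thus lies in $\Reg$ and satisfies $\Lambda|\xi_l'-\xi_l|\le\delta$.

Each subproblem has a global minimizer, by coercivity. Assumption~\ref{a2}, applied to multipliers supported on agent $l$, shows that the active constraint gradients of this agent are linearly independent there. So the minimizer has KKT multipliers, and a step exists.

For any step, \eqref{stat} gives $g_l^+/\rho=s_l-\xi_l^+$. The same use of Assumption~\ref{a2} gives $\sigma|\mu_l^+|\le|g_l^+|+|\nabla J_l(\xi_l^+)|$, and $|\nabla J_l(\xi_l^+)|\le L(R+|\xi_l^+-\xi_l|)$. Hence
\[
|\mu_l^+|/\rho\le C(\bar r+\rho^{-1/2}).
\]
The step is therefore regular once $\bar r$ is small and $\rho$ is large.

\section{Proof of Lemma \ref{l4}}\label{appD}
The retained stages keep their feasibility and complementarity. The appended stage is feasible by Assumption~\ref{a3} and has zero multipliers. So $(\xi',\mu')$ is a pair.

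The weight of each retained cost term is multiplied by $e^{-2\eta}$. By \eqref{term} and $\eta\le\eta_\ff$, the two appended stages contribute at most
\[
e^{2\eta T}e^{-2\eta_\ff}\sum_i\omega_i^2\ell_i^\ff(x_i^\ff)\le e^{-2\eta}\sum_i\omega_{i,T}^2\ell_i^\ff(x_i^\ff).
\]
This proves \eqref{shJ}. Under \eqref{loc}, and with $\bar r$ small, it follows that the own copies in $\xi'$ and the true values $z_j(t)$ all have norm at most $R$.

\emph{Stationarity error.} At the new stages $\tau\le T-2$, the vector $g'$ equals the shifted $g$, except on initial states, which $\Pi$ annihilates. At the two appended stages, $g'$ equals $\nabla J(\xi')$ plus, when $T\ge2$, the vectors $g_{i,T}-\nabla\ell_i^\ff(x_i^\ff)$ placed on the own states at stage $T-1$. A terminal state has only one copy, so $g_{i,T}=\rho a_{i,T}$. The shift increases no weight. Hence, by \eqref{grad} and \eqref{shJ},
\begin{align*}
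\|a'\|_\omega&\le\|a\|_\omega+\big(\|\nabla J(\xi)\|_\omega+\|\nabla J(\xi')\|_\omega\big)/\rho\\
&\le\|a\|_\omega+C\sqrt{J_\omega(\xi)}/\rho .
\end{align*}

\emph{Consistency error.} If at most $m$ vectors $b^i$ sum to zero, then for each $j$
\begin{equation}\label{own}
\sum_i|b^i-b^j|^2\le(1+m)\sum_i|b^i|^2\le2m\sum_i|b^i|^2 .
\end{equation}
The state components of $\xi_{j,0}-z_{\N_j}(t)$ are entries of $b$. Its input components are differences of the form in \eqref{own}. Since $e^{2\eta}\le2$,
\begin{equation}\label{mis}
\sum_j\omega_j^2|\xi_{j,0}-z_{\N_j}(t)|^2\le4m\|b\|_\omega^2 .
\end{equation}

Write $b'=b^{(1)}+b^{(2)}$, where $b^{(2)}$ equals $x_j^j(1)-x_j(t+1)$ on each copy of the new initial state of subsystem $j$ and is zero elsewhere. Each entry of $b^{(1)}$ is zero, a shifted entry of $b$, or a difference $x_j^i(1)-x_j^j(1)$. So \eqref{own} gives $\|b^{(1)}\|_\omega\le\sqrt{2m}\|b\|_\omega$. Next,
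\[
x_j^j(1)-x_j(t+1)=f_j(\xi_{j,0})-f_j(z_{\N_j}(t))-w_j(t).
\]
By \eqref{mis}, $\|b^{(2)}\|_\omega\le2m(\Lambda-1)\|b\|_\omega+\sqrt m\|w(t)\|_\omega$. Thus
\[
\|b'\|_\omega\le2m\Lambda\|b\|_\omega+\sqrt m\|w(t)\|_\omega .
\]
The bounds on the orthogonal parts $a'$ and $b'$ give \eqref{shr}.

\section{Proof of Theorem \ref{thm}}\label{appE}
Take $\eta_0$ from Lemma~\ref{l1}, decreased so that $\eta_0\le\eta_\ff$. Take $M$ and $\bar r$ from Lemmas \ref{l2} and \ref{l3}. If the constant in the theorem is large enough, the conditions on $\rho$ and $K_t$ make the exponential factor in \eqref{run1} at most $e^{\eta/4}$. The choice of $K_0$ gives $2m\Lambda\theta^{K_t}\le1/4$.

\emph{Invariance and stability.} We show by induction that for all $t$ and $l$
\begin{equation}\label{inv}
V_{\omega^l}(t)\le\sqrt{\bar J},\qquad\|r^{t,0}\|_{\omega^l}\le\bar r .
\end{equation}
Assume \eqref{inv} at time $t$, and suppose that the first $k$ steps at this time are regular. Lemma~\ref{l2} gives, for all $l$,
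\begin{gather*}
J_{\omega^l}(\xi^{t,k})\le e^{\eta/2}\bar J\le\alpha R^2/2,\\
\|r^{t,k}\|_{\omega^l}\le\bar r+C/\rho\le2\bar r .
\end{gather*}
By Lemma~\ref{l3}, the next step exists and is regular. So all $K_t$ steps are regular, and the last pair satisfies \eqref{loc}. Its terminal states satisfy
\[
e^{2\eta T}\ell_l^\ff(x_l^l(T))\le e^{\eta/2}\bar J\le e^{2\eta T}v,
\]
so Lemma~\ref{l4} applies.

Regularity does not involve the weights. We may therefore apply Lemmas \ref{l2} and \ref{l4} with any profile $\omega$ of slope $\eta$. Put
\[
\varrho_t=\|r^{t,0}\|_\omega,\qquad U_t=\sqrt{J_\omega(\xi^{t,0})}+\tfrac M2\varrho_t\le V_\omega(t).
\]
The two lemmas give
\begin{align}
\sqrt{J_\omega(\xi^{t+1,0})}&\le e^{-3\eta/4}U_t,\notag\\
\varrho_{t+1}&\le\tfrac14\varrho_t+CU_t/\rho+\sqrt m\|w(t)\|_\omega .\label{rec}
\end{align}
For $\rho\ge C/\eta$ we have $e^{-3\eta/4}+MC/\rho\le e^{-\eta/2}$. Also $e^{-\eta/2}\ge1/2$. Hence
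\begin{align*}
V_\omega(t+1)&\le e^{-\eta/2}U_t+\tfrac M4\varrho_t+M\sqrt m\|w(t)\|_\omega\\
&\le e^{-\eta/2}V_\omega(t)+M\sqrt m\|w(t)\|_\omega .
\end{align*}
Now take $\omega=\omega^l$. With a large constant in \eqref{dist}, the last term is at most $(1-e^{-\eta/2})\sqrt{\bar J}$. Since $\bar J\le\alpha R^2/4$, the last two terms of \eqref{rec} sum to at most $3\bar r/4$. This proves \eqref{inv} at time $t+1$, and with it the first inequality in \eqref{iss}.

The vector $z(t)$ differs from the own copies at stage $0$ of the last iterate by entries of $b$. So
\[
\|z(t)\|_\omega\le\sqrt{J_\omega(\xi^{t,K_t})/\alpha}+\|r^{t,K_t}\|_\omega\le CV_\omega(t).
\]

\emph{Constraints.} The last iterate satisfies $p_l(\xi_{l,0})\le0$, and its own input is the applied one. This proves the claim on components that depend only on $u_l$. By \eqref{mis} with $\omega=\omega^l$, every component of $p_l(z_{\N_l}(t))$ is at most $2\sqrt m\Lambda\|r^{t,K_t}\|_{\omega^l}$. Bound this by \eqref{run2}, and iterate \eqref{rec} using \eqref{inv}.

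\emph{Performance.} For a feasible plan with $\mu=0$ we have $r=\Pi\nabla J/\rho$. So for every profile
\begin{equation}\label{start}
\begin{gathered}
\|r^{0,0}\|_\omega\le C\sqrt{J_\omega(\xi^{0,0})}/\rho,\\
V_\omega(0)\le e^{\eta/2}\sqrt{J_\omega(\xi^{0,0})}.
\end{gathered}
\end{equation}
This implies \eqref{init}.

Let $w=0$, and put $Y_t=e^{-\eta t}J_{\mathbf 1}(\xi^{0,0})$. Use \eqref{iss}, \eqref{rec}, \eqref{start} and Lemma~\ref{l2} with the profile $\mathbf 1$. Weighted quantities for this profile dominate the unweighted ones, so for all $k\le K_t$
\[
J(\xi^{t,k})\le CY_t,\qquad |r^{t,k}|^2\le CY_t/\rho^2 .
\]
Now apply \eqref{desc} and \eqref{comp} without weights, i.e., with slope $0$. This gives
\[
J(\xi^{t,K_t})+\frac\rho4\sum_{k<K_t}|r^{t,k}|^2\le J(\xi^{t,0})+CY_t/\rho .
\]
Likewise, \eqref{shJ} without weights gives
\[
J(\xi^{t+1,0})\le J(\xi^{t,K_t})-\sum_i\ell_i(z_i^i(0)).
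\]
The last sum differs from $\sum_i\ell_i(z_i(t))$ by at most
\[
L\big(\sqrt{J(\xi^{t,K_t})/\alpha}+|r^{t,K_t}|\big)|r^{t,K_t}|\le CY_t/\rho .
\]
Summing over $t$ and using $\sum_tY_t\le CY_0/\eta$ proves \eqref{perf}.

\section{Proof of Proposition \ref{p1}}\label{appF}
Let $\nu_\tau$ collect the multipliers of the dynamics at stage $\tau$. Let $\pi_\tau$ be the multipliers of the upper input bounds minus those of the lower bounds. Sum the entries of $D^\top\mu$ over the copies of each variable other than the initial states. The sums are
\begin{align*}
s^x_\tau&=A_\tau^\top\nu_\tau-\nu_{\tau-1}\quad(1\le\tau<T),\qquad s^x_T=-\nu_{T-1},\\
s^u_\tau&=B_\tau^\top\nu_\tau+\pi_\tau\quad(0\le\tau<T).
\end{align*}
Each variable has at most $m$ copies, so $s=(s^x,s^u)$ satisfies $|s|\le\sqrt m|\Pi D^\top\mu|$. Also $|A_\tau|,|B_\tau|\le\sqrt m\Lambda$.

In the first case, solving the recursion backwards gives
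\[
\nu_{\tau-1}=-\sum_{k=0}^{T-\tau}(A_{\tau+k-1}\cdots A_\tau)^\top s^x_{\tau+k}.
\]
Young's convolution inequality yields $|\nu|\le H|s|$, and then $|\pi|\le(1+\sqrt m\Lambda H)|s|$. At most one of the two bounds on an input has value at least $-\delta$, so $|\mu|\le|\nu|+|\pi|\le3\sqrt m\Lambda H|s|$.

In the second case $\pi=0$, and
\[
s_\tau^x+F_\tau^\top s_\tau^u=(A_\tau+B_\tau F_\tau)^\top\nu_\tau-\nu_{\tau-1}\quad(1\le\tau<T).
\]
The same argument gives $|\mu|=|\nu|\le H(1+H)|s|\le2H^2|s|$.

\section{Proof of Proposition \ref{p2}}\label{appG}
Here $\Xi$ is the plane orthogonal to
\[
(\lambda,1,-1)/\sqrt{\lambda^2+2}=\cos\vartheta\,e_1+\sin\vartheta\,e_2,
\]
where $e_1=(1,0,0)$ and $e_2=(0,1,-1)/\sqrt2$. The projector $Q$ has range $\mathbb Re_1$.

After a shift, the plan is $(\hat x,-\lambda\hat x,0)$ and $\mu=0$. Let $\chi=\hat x-x(t)$. The closed loop is a linear map of $(\hat x,\chi)$. When the steps are written in the variables $(\xi,g/\rho)$, this map is continuous in $1/\rho$ at $0$.

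In the limit $1/\rho=0$, each sampling instant starts with $r=\chi e_1$. In each step, $-h$ and $-q$ are the orthogonal projections of $r$ onto $\Xi$ and $\Xi^\perp$. By \eqref{id}, the coordinates of $r=r_1e_1+r_2e_2$ obey
\begin{align*}
r_1^+&=\cos\vartheta\,(r_1\cos\vartheta+r_2\sin\vartheta),\\
r_2^+&=\cos\vartheta\,(r_2\cos\vartheta-r_1\sin\vartheta).
\end{align*}
This is the familiar damped rotation of the Douglas--Rachford method on two subspaces. After $K$ steps, $r_1=\chi\cos^K\!\vartheta\,\cos K\vartheta$.

The next value of $\chi$ is $\lambda r_1$. The next value of $\hat x$ is the last coordinate of the sum of the increments $h$, which depends only on $\chi$. So the limiting map has the eigenvalues $0$ and $\lambda\cos^K\!\vartheta\,\cos K\vartheta$. Finally,
\[
\cos^K\!\vartheta=(1+2/\lambda^2)^{-K/2}>e^{-K/\lambda^2}\ge2/\lambda .
\]
The second eigenvalue therefore has modulus greater than $1$. By continuity, the spectral radius exceeds $1$ for all large $\rho$.

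\end{document}
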